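# A short convergence proof for a corrected hybrid splitting method for smoothing Tikhonov regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the hybrid splitting method of Zeng, Peng and Yang for the smoothing Tikhonov regularization problem. Their main theorem asserts a Fejér inequality, from which global convergence is deduced. With the published correction matrix the theorem is false: for some admissible constant parameters the iterates diverge geometrically. We replace that matrix by a diagonal one and leave the predictor, the norm and the step-size rule unchanged. For the corrected method, the asserted inequality is proved for all positive penalty parameters and every relaxation factor in $(0,2)$. Global convergence follows when the problem has a solution and the penalty parameters are eventually constant, as in the original setting. The proof needs a single lemma, obtained by adding three monotonicity inequalities.

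**Keywords:** Tikhonov regularization; hybrid splitting method; prediction-correction method; Fejér monotonicity

## 1 Introduction

We study the $\ell_1$ smoothing Tikhonov regularization problem

$$\min_{x\in\mathcal X}\ \tfrac12\|Ax-b\|^2+\tfrac{\delta}{2}\|\Delta x\|^2+\eta\|x\|_1. \tag{1.1}$$

Here $A\in R^{m\times n}$, $b\in R^m$, $\delta,\eta\ge0$, the matrix $\Delta$ is a scaled second-difference matrix, and $\mathcal X\subset R^n$ is nonempty, closed and convex. Such models arise in the treatment of discrete ill-posed problems [1].

Let $\theta_1,\theta_2,\theta_3$ be the three terms of (1.1), each set equal to $+\infty$ outside $\mathcal X$. Giving each term its own variable, we obtain

$$\min\{\theta_1(x)+\theta_2(y)+\theta_3(z)\ :\ x-y=0,\ y-z=0\}. \tag{1.2}$$

The saddle points $w^*=(x^*,y^*,\lambda^*,z^*,\mu^*)$ of its Lagrangian are characterized by

$$\lambda^*\in\partial\theta_1(x^*),\quad \mu^*-\lambda^*\in\partial\theta_2(y^*),\quad -\mu^*\in\partial\theta_3(z^*),\quad x^*=y^*=z^*. \tag{1.3}$$

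This is the system (1.6) of [1] in subdifferential notation, and we denote its solution set by $\mathcal W^*$. If $w^*\in\mathcal W^*$, then $x^*$ solves (1.1), because the three subgradients sum to zero. Conversely, a minimizer $u$ of (1.1) gives a point of $\mathcal W^*$ with $x^*=y^*=z^*=u$, $\lambda^*=A^T(Au-b)$ and $\mu^*=\lambda^*+\delta\Delta^T\Delta u$. We assume throughout that a minimizer exists, which is automatic if $\eta>0$ or $\mathcal X$ is bounded.

For general three-block problems, the direct extension of the alternating direction method of multipliers may diverge [2]. A common remedy is to treat the output of the subproblems as a predictor and then correct it. He [3] did this for parallel splitting; see also He, Hou and Yuan [4], and the elementary treatment of fully parallel schemes in [5]. Peng and Wu [6] and Cao, Han and Xu [7] combined parallel and alternating steps. He and Yuan [8] give general rules for constructing correction matrices.

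The hybrid splitting method (HSM) of Zeng, Peng and Yang [1] belongs to this family. Its main theorem, [1, Theorem 3.2], states that the iterates $w^k$ and predictors $\tilde w^k$ satisfy

$$\|w^{k+1}-w^*\|_G^2\le\|w^k-w^*\|_G^2-\frac{\gamma(2-\gamma)}{\kappa}\|w^k-\tilde w^k\|_G^2,\quad \forall w^*\in\mathcal W^*. \tag{1.4}$$

Here $\gamma\in(0,2)$, $\kappa>0$, and $\|v\|_G^2=v^TGv$ for the diagonal matrix $G$ recalled below. Convergence of $\{w^k\}$ is then deduced from (1.4). The argument passes through four lemmas and an auxiliary theorem, and the proof of the decisive Lemma 3.4 is omitted. We know of no other proof for this method.

**For the method as printed, that lemma, the inequality (1.4) and the convergence claim all fail for some admissible parameters.** A correction is therefore unavoidable. We change only the matrix that defines the correction direction. We then prove (1.4) and convergence with the same $G$, the same range of parameters and no additional assumption on the problem.

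The underlying ideas are due to earlier work, especially [3]: measuring $w^k-\tilde w^k$ in a diagonal metric, rewriting cross terms through the multiplier update, and choosing a contracting step length. Our contribution is the counterexample, the repair, and a direct proof in which one three-line computation and Young's inequality replace the five preparatory results of [1]. No result of [1] and no general convergence theorem for splitting methods is used.

Section 2 states the published and the corrected method. Section 3 contains the proof. Section 4 gives the counterexample, together with a restricted parameter range in which the published method does converge. Section 5 concludes.

## 2 The hybrid splitting method

We describe the two methods together, since they differ in one matrix. Variables are ordered as $w=(x,y,\lambda,z,\mu)$, and each matrix entry stands for that multiple of the $n\times n$ identity.

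**Algorithm 2.1** Fix $\gamma\in(0,2)$. Given $w^k\in R^{5n}$ and penalty parameters $\beta=\beta_k>0$, $\rho=\rho_k>0$, perform the following steps.

S1. Determine the predictor $\tilde w^k$ from

$$\lambda^k-\beta(\tilde x^k-y^k)\in\partial\theta_1(\tilde x^k), \tag{2.1}$$

$$\mu^k-\lambda^k+\beta(x^k-\tilde y^k)-\rho(\tilde y^k-z^k)\in\partial\theta_2(\tilde y^k), \tag{2.2}$$

$$\tilde\lambda^k=\lambda^k-\beta(\tilde x^k-\tilde y^k), \tag{2.3}$$

$$-\mu^k+\rho(\tilde y^k-\tilde z^k)\in\partial\theta_3(\tilde z^k), \tag{2.4}$$

$$\tilde\mu^k=\mu^k-\rho(\tilde y^k-\tilde z^k). \tag{2.5}$$

S2. Put $e^k=w^k-\tilde w^k$. Stop if $\|e^k\|_\infty$ is below a prescribed tolerance.

S3. Set

$$w^{k+1}=w^k-\alpha_kd^k,\qquad \alpha_k=\gamma\frac{\|e^k\|_G^2}{\|d^k\|_G^2},\qquad G=\operatorname{diag}\Big(\frac\beta2,\frac{2\beta+\rho}4,\frac1\beta,\frac\rho4,\frac1\rho\Big). \tag{2.6}$$

The *published HSM* takes $d^k=Me^k$, where

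$$M=\begin{pmatrix}\beta&0&0&0&0\\0&\beta+\rho&-\rho/2&0&0\\0&-\rho/2&2/\beta&0&0\\0&0&0&\rho&0\\0&0&0&0&3/\rho\end{pmatrix}. \tag{2.7}$$

The *corrected HSM* takes $d^k=Ne^k$, where

$$N=c\operatorname{diag}\Big(2,\frac{4\beta}{2\beta+\rho},1,4,1\Big),\qquad c=4+\frac\rho\beta. \tag{2.8}$$

**Remark 2.1** Relations (2.1)-(2.5) are the equally numbered steps of [1]. Each inclusion is the optimality condition of a closed, proper, strongly convex function. Hence the predictor exists and is unique for every $w^k\in R^{5n}$. In the analysis we omit the stopping test, and we set $w^{k+1}=w^k$ if $e^k=0$.

**Remark 2.2** The penalty parameters in [1] are eventually constant; see Remark 2.1 there. We need no other property of the rule that updates them.

The analysis uses one further matrix,

$$D=\operatorname{diag}(\beta,\beta,1/\beta,\rho,1/\rho).$$

Comparing diagonal entries gives

$$GN=cD,\qquad G\preceq\tfrac c4D,\qquad 0\prec N\preceq4cI. \tag{2.9}$$

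## 3 The convergence

Within a single iteration we drop the index $k$, and we write $e=(e_x,e_y,e_\lambda,e_z,e_\mu)$. Eliminating $\lambda$ and $\mu$ from the inclusions by (2.3) and (2.5) puts S1 in the form

$$\tilde\lambda+\beta e_y\in\partial\theta_1(\tilde x),\qquad \tilde\mu-\tilde\lambda+\beta e_x+\rho e_z\in\partial\theta_2(\tilde y),\qquad -\tilde\mu\in\partial\theta_3(\tilde z), \tag{3.1}$$

$$\tilde x-\tilde y=e_\lambda/\beta,\qquad \tilde y-\tilde z=e_\mu/\rho. \tag{3.2}$$

This is the system (1.3), perturbed by terms linear in $e$. The following lemma compares the two systems.

**Lemma 3.1** *Let $\beta,\rho>0$, let $\tilde w$ be the predictor of $w\in R^{5n}$, and let $e=w-\tilde w$. Then*

$$(w-w^*)^TDe\ge\tfrac14\|e\|_D^2,\quad\forall w^*\in\mathcal W^*. \tag{3.3}$$

*Proof* Put $v=\tilde w-w^*$. By (3.2) and $x^*=y^*=z^*$,

$$v_x-v_y=e_\lambda/\beta,\qquad v_y-v_z=e_\mu/\rho. \tag{3.4}$$

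Apply the monotonicity of each $\partial\theta_i$ to the corresponding inclusions in (3.1) and (1.3), and add. Using (3.4) in both equalities below, we get

$$\begin{aligned}
0&\le v_x^T(v_\lambda+\beta e_y)+v_y^T(v_\mu-v_\lambda+\beta e_x+\rho e_z)-v_z^Tv_\mu\\
&=\beta v_y^Te_x+\beta v_x^Te_y+\tfrac1\beta v_\lambda^Te_\lambda+\rho v_y^Te_z+\tfrac1\rho v_\mu^Te_\mu\\
&=v^TDe-e_x^Te_\lambda+e_y^Te_\lambda+e_z^Te_\mu.
\end{aligned}$$

Young's inequality $|p^Tq|\le\frac{3t}4\|p\|^2+\frac1{3t}\|q\|^2$, with $t=\beta,\beta,\rho$ in turn, bounds the sum of the last three terms by $\frac34\|e\|_D^2$. Thus $v^TDe\ge-\frac34\|e\|_D^2$. Since $w-w^*=v+e$, this is (3.3). $\square$

**Theorem 3.1** *Let $\beta_k,\rho_k>0$, $\gamma\in(0,2)$ and $w^k\in R^{5n}$. One step of the corrected HSM satisfies (1.4), with the matrix $G$ of that step, for every $\kappa\ge16(4+\rho_k/\beta_k)^2$. In particular, a single $\kappa$ serves for all $k$ if the penalty parameters are eventually constant.*

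*Proof* We may assume $e\ne0$. By (2.9) and Lemma 3.1,

$$(w^k-w^*)^TGd=c\,(w^k-w^*)^TDe\ge\tfrac c4\|e\|_D^2\ge\|e\|_G^2. \tag{3.5}$$

Expanding the square and using $\alpha_k\|d\|_G^2=\gamma\|e\|_G^2$, we obtain

$$\|w^{k+1}-w^*\|_G^2\le\|w^k-w^*\|_G^2-(2-\gamma)\alpha_k\|e\|_G^2.$$

Since $N$ and $G$ are diagonal, (2.9) also gives $\|d\|_G\le4c\|e\|_G$. Hence $\alpha_k\ge\gamma/(16c^2)\ge\gamma/\kappa$, and (1.4) follows. $\square$

**Theorem 3.2** *Suppose that (1.1) has a solution, that $\gamma\in(0,2)$, and that the positive sequences $\{\beta_k\}$, $\{\rho_k\}$ are eventually constant. For every $w^0\in R^{5n}$, the sequences $\{w^k\}$ and $\{\tilde w^k\}$ of the corrected HSM converge to a common point $w^\infty\in\mathcal W^*$. In particular, $x^\infty=y^\infty=z^\infty$ solves (1.1).*

*Proof* After discarding finitely many iterates, we may assume that $\beta$, $\rho$ and $G$ are fixed. By (1.4), $\{w^k\}$ is bounded and $\sum_k\|e^k\|_G^2<\infty$, so $e^k\to0$.

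Let $w^{k_j}\to w^\infty$ be a convergent subsequence. Then $\tilde w^{k_j}\to w^\infty$ as well. The graphs of the $\partial\theta_i$ are closed, so passing to the limit in (3.1)-(3.2) shows that $w^\infty$ satisfies (1.3).

We may therefore take $w^*=w^\infty$ in (1.4). The sequence $\|w^k-w^\infty\|_G$ is nonincreasing and has a subsequence tending to zero. Hence $w^k\to w^\infty$ and $\tilde w^k=w^k-e^k\to w^\infty$. $\square$

**Remark 3.1** The proofs use nothing about the particular form of the $\theta_i$. Both theorems hold for (1.2) with any three closed proper convex functions, provided that $\mathcal W^*\neq\emptyset$.

## 4 Examples

Both examples concern the published HSM, and neither is needed for Section 3. The first shows why a correction is necessary.

**Example 4.1** (Divergence) Take any solvable instance of (1.1) with $\mathcal X=R^n$, any $w^*\in\mathcal W^*$, and constant parameters $\beta=\rho$. For $0\ne p\in R^n$, start from

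$$w^0=w^*+(p,0,0,-p,0).$$

By (1.3) and uniqueness of the predictor, $w^*$ is its own predictor. Moreover, step S1 depends on $x^k$ and $z^k$ only through $\beta x^k+\rho z^k$. Hence $\tilde w^0=w^*$ and $e^0=(p,0,0,-p,0)$.

Now (2.7) gives $d^0=\beta e^0$, so $\alpha_0=\gamma/\beta^2$ and $w^1-w^*=(1-\gamma/\beta)e^0$. Thus $w^1$ has the same form as $w^0$, and by induction

$$w^k-w^*=\Big(1-\frac\gamma\beta\Big)^k(w^0-w^*). \tag{4.1}$$

If $\beta=\rho<\gamma/2$, the iterates diverge geometrically, although $w^0$ may be arbitrarily close to $w^*$. For instance, $A=I$, $b=0$, $\delta=\eta=\gamma=1$, $\beta=\rho=\frac14$ and $w^*=0$ give $w^k=(-3)^kw^0$.

For $\beta=\rho<\gamma/2$, inequality (1.4) fails at the first step for every $\kappa>0$, however the parameters are updated afterwards. The failure enters through [1, Lemma 3.4], which asserts $(w^k-w^*)^TGMe^k\ge\|e^k\|_G^2$. Here

$$(w^0-w^*)^TGMe^0=\beta\|e^0\|_G^2, \tag{4.2}$$

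which contradicts that assertion whenever $\beta<1$.

**Remark 4.1** The computation in the proof of [1, Theorem 3.1] treats the entries $-\rho/2$ of $M$ as if they coupled $y$ with $z$ rather than with $\lambda$. Moving them there does not restore (1.4). In Example 4.1 it changes only the $y$-component of $Me^0$, so (4.2) still holds. Therefore

$$\|w^1-w^*\|_G^2-\|w^0-w^*\|_G^2=\alpha_0(\gamma-2\beta)\|e^0\|_G^2,$$

which is again positive for $\beta<\gamma/2$.

Lemma 3.1 concerns only the predictor, so it also applies to the published method. It yields convergence for restricted parameters, by way of a different norm.

**Example 4.2** (Convergence for $\beta=\rho=1$ and $0<\gamma<\frac16$) Consider any solvable instance of (1.1) with these constant parameters. Then $D=I$, and $M$ is symmetric with eigenvalues $1,\frac32,\frac52,3$.

On the blocks $x,z,\mu$, the matrix $M$ acts as multiplication by $1,1,3$. On the block $(y,\lambda)$ it has eigenvalues $\frac32,\frac52$, while $G$ has weights $\frac34,1$. There it multiplies the squared $G$-norm by a factor in $[\frac{27}{16},\frac{25}3]$. Consequently $\|e\|_G\le\|Me\|_G\le3\|e\|_G$, and $\gamma/9\le\alpha_k\le\gamma$ whenever $e^k\ne0$. By Lemma 3.1,

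$$\begin{aligned}
\|w^{k+1}-w^*\|_{M^{-1}}^2&=\|w^k-w^*\|_{M^{-1}}^2-2\alpha_k(w^k-w^*)^Te^k+\alpha_k^2\|e^k\|_M^2\\
&\le\|w^k-w^*\|_{M^{-1}}^2-\frac\gamma9\Big(\frac12-3\gamma\Big)\|e^k\|^2.
\end{aligned}$$

With this inequality in place of (1.4), the proof of Theorem 3.2 shows that the published HSM converges to a point of $\mathcal W^*$ from every starting point.

## 5 Conclusions

The predictor of the hybrid splitting method satisfies the saddle-point system up to terms linear in $w^k-\tilde w^k$, and comparing the two systems gives the single estimate (3.3). Once the correction matrix is replaced by the diagonal matrix (2.8), this estimate yields the Fejér inequality stated in [1] for all positive penalty parameters and all $\gamma\in(0,2)$. Global convergence follows for solvable problems with eventually constant penalty parameters. With the published matrix, the method can diverge when $\beta=\rho<\gamma/2$, and it converges on solvable problems when $\beta=\rho=1$ and $0<\gamma<\frac16$. We have not determined its full region of convergence.

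## References

1. Zeng, YH, Peng, Z, Yang, YF: A hybrid splitting method for smoothing Tikhonov regularization problem. *J. Inequal. Appl.* (2016). doi:10.1186/s13660-016-0981-8
2. Chen, CH, He, BS, Ye, YY, Yuan, XM: The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent. *Math. Program.* **155**, 57-79 (2016)
3. He, BS: Parallel splitting augmented Lagrangian methods for monotone structured variational inequalities. *Comput. Optim. Appl.* **42**(2), 195-212 (2009)
4. He, BS, Hou, LS, Yuan, XM: On full Jacobian decomposition of the augmented Lagrangian method for separable convex programming. *SIAM J. Optim.* **25**(4), 2274-2312 (2015)
5. He, BS: Study on the splitting methods for separable convex optimization in a unified algorithmic framework. *Anal. Theory Appl.* **36**(3), 262-282 (2020)
6. Peng, Z, Wu, DH: A partial parallel splitting augmented Lagrangian method for solving constrained matrix optimization problems. *Comput. Math. Appl.* **60**(6), 1515-1524 (2010)
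7. Cao, CX, Han, DR, Xu, LL: A new partial splitting augmented Lagrangian method for minimizing the sum of three convex functions. *Appl. Math. Comput.* **219**(10), 5449-5457 (2013)
8. He, BS, Yuan, XM: On construction of splitting contraction algorithms in a prediction-correction framework for separable convex optimization. arXiv:2204.11522 (2022)
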